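\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Circ}{Circ}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}

\title{Binary Circulant Gradient Coding: Optimal Load Without Divisibility for Large $s$ and Suitable $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when an exact gradient code for $n$ workers and $s$ stragglers can have an encoding matrix that is binary, circulant and of the minimum row weight $s+1$. Binary cyclic gradient coding (BCGC) achieves this when $(s+1)\mid n$. We show that divisibility is not necessary if the master may decode with rational coefficients. For every sufficiently large $s$, we construct such a code for some $n\le(s+1)^{11}$ with $\gcd(n,s+1)$ dividing $6$. We also prove limits that hold for every decoder. A code of this kind with $\gcd(n,s+1)\le6$ needs $n\ge(1-o(1))\,s\ln s$ workers, and divisibility is necessary when $n$ is a prime power or $n\le5(s+1)$. Divisibility is also necessary for decoding by summation, so the compression guarantees of BCGC are not claimed for the new codes.
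\end{abstract}

\begin{IEEEkeywords}
Gradient coding, straggler mitigation, circulant matrices, cyclic codes, tilings, cyclotomic polynomials.
\end{IEEEkeywords}

\section{Introduction}\label{Sec_Intro}

Gradient coding \cite{Tandon} protects distributed gradient descent against slow workers. The data are cut into $n$ chunks, each of $n$ workers returns one linear combination of partial gradients, and the master must obtain the full gradient even if $s$ workers never answer. Every chunk has to be stored $s+1$ times, so the best possible maximum load is $s+1$ chunks.

Two properties make an encoding matrix especially simple. If it is \emph{binary}, the workers only add. If it is \emph{circulant}, they all apply one rule, shifted by their index. Load $s+1$ is attainable for all $n$ and $s$ with real or complex coefficients \cite{Tandon,Halbawi}, even by a circulant matrix \cite{Raviv}. The fractional repetition code of \cite{Tandon} is binary and requires $(s+1)\mid n$, and its generalization \cite{GFRC} removes this condition by allowing unequal loads. The binary cyclic assignment of \cite{Li} is decoded approximately.

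Ou-azzou, Kissami and Bergou \cite{BCGC} combine the two properties with exact recovery in \emph{binary cyclic gradient coding} (BCGC). Their matrix is binary and circulant with load $s+1$ when $(s+1)\mid n$. For other $n$ they alter $s+1$ rows, which destroys the circulant structure and can raise the maximum load to $2s+1$. This leads to the following question: \emph{must $s+1$ divide $n$ if a binary circulant matrix of row weight $s+1$ tolerates $s$ stragglers?} We allow any first row, not only an interval, and any linear decoder. The answer is yes for several families of parameters, but no in general.

The closest mathematical work concerns tilings and Fuglede's conjecture. Tiles and spectral sets both give codes of optimal load (Proposition~\ref{prop:tile} and Remark~\ref{rem:spectral}). Tao's spectral set of size $6$ in $\Z_3^5$ \cite{Tao} therefore gives a binary translation-invariant code without divisibility. However, that group is not cyclic, and neither is the group of the recent counterexamples of Zhang \cite{Zhang}; see \cite{TanZhang} for work on the cyclic case. Fan and Kiss \cite{FanKiss} found a weak tile of $\Z_{324000}$ that does not tile. A weak tiling supplies decoding vectors when all stragglers hold a common chunk, whereas we need them for every straggler set. Lam and Leung \cite{LamLeung} and Kiss, \L aba, Marshall and Somlai \cite{KLMS} bound the size of a set with prescribed cyclotomic divisors. Our problem differs in that the set must have exactly minimum support among all \emph{real} polynomials with those divisors and nonzero sum. To our knowledge, none of these works gives a binary circulant gradient code of optimal load with $(s+1)\nmid n$.

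Our contributions are the following. Call a binary circulant matrix \emph{optimal} if it has row weight $s+1$ and tolerates $s$ stragglers.
\begin{itemize}
\item \textbf{Construction without divisibility.} For every sufficiently large $s$, an optimal matrix exists for some $n\le(s+1)^{11}$ with $\gcd(n,s+1)\mid6$ (Theorem~\ref{thm:main}). The decoding coefficients are rational. There is also an infinite family in which $n/(s+1)$ is a fixed non-integer (Corollary~\ref{cor:scale}).
\item \textbf{Lower bounds.} For an optimal matrix, every prime power dividing $n/\gcd(n,s+1)$ is at most $n/(s+1)$ (Theorem~\ref{thm:lower}). Hence $(s+1)\mid n$ if $n$ is a prime power or $n\le5(s+1)$, and $n\ge(1-o(1))\,s\ln s$ if $\gcd(n,s+1)\le6$.
\end{itemize}

Section~\ref{Sec_Prelim} translates the problem into one about cyclic codes. Section~\ref{Sec_Lower} proves the lower bounds, Section~\ref{Sec_Constr} gives the construction, and Section~\ref{Sec_Concl} concludes.

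\section{Preliminaries}\label{Sec_Prelim}

For a real function $f$ on a finite set, $\wt(f)$ is the number of points at which it is nonzero and $\sigma(f)$ is the sum of its values. We write $\one_S$ for the indicator of a set $S$, and $\one[\cdot]$ for that of a condition.

\subsection{Gradient coding}

Workers and chunks are indexed by $\Z_n$. Given $\B\in\R^{n\times n}$, worker $i$ sends $\sum_jb_{i,j}\mathbf g_j$, where $\mathbf g_j$ is the partial gradient of chunk $j$. A \emph{decoding vector} is a row vector $\mathbf a$ with $\mathbf a\B=\one_{1\times n}$. The matrix \emph{tolerates $s$ stragglers} if every set $I$ of $n-s$ workers supports a decoding vector \cite{Tandon}. If $\B$ is binary, these vectors solve rational linear systems and can be taken rational.

\subsection{Binary circulant gradient coding}

For a nonempty $S\subseteq\Z_n$, let $\B_S=\Circ(\one_S)$ have rows $\one_{i+S}$, $i\in\Z_n$, and let $\mathcal C_S$ be its real row space. We call $S$ \emph{optimal} if $\B_S$ tolerates $|S|-1$ stragglers. The next lemma is a form of the standard link between gradient codes and minimum distance \cite{Raviv,WHM}.

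\begin{lemma}[Weight criterion]\label{lem:weight}
The matrix $\B_S$ tolerates $s$ stragglers if and only if $\wt(f)\ge s+1$ for every $f\in\mathcal C_S$ with $\sigma(f)\ne0$.
\end{lemma}

\begin{proof}
The rows indexed by $I$ fail to span $\one_{1\times n}$ if and only if there is a column vector $h$ such that $\sigma(h)\neq0$ and $\B_Sh$ vanishes on $I$. Since $\sigma(\B_Sh)=|S|\sigma(h)$, some $I$ of size $n-s$ fails exactly when the column space contains a vector of nonzero sum and weight at most $s$. Column $j$ is $\one_{j-S}$, so the reflection $x\mapsto-x$ carries the column space onto $\mathcal C_S$.
\end{proof}

\noindent In this proof, the scalar gradients $h$ and $0$ give the same responses on $I$ and have different sums. A failure therefore rules out nonlinear decoders as well.

For $m\mid n$, the \emph{reduction} of $f:\Z_n\to\R$ modulo $m$ is the function on $\Z_m$ obtained by summing $f$ over each residue class. Reduction is linear, commutes with translations, preserves $\sigma$ and does not increase $\wt$. In particular, for every translation-invariant space $\mathcal J$ of functions on $\Z_m$,
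\begin{equation}\label{eq:reduce}
\one_S\bmod m\in\mathcal J\quad\Longrightarrow\quad f\bmod m\in\mathcal J\ \text{ for all }f\in\mathcal C_S .
\end{equation}

\section{When Divisibility Is Necessary}\label{Sec_Lower}

We begin with decoding by summation, where the class argument of \cite{GFRC,BCGC} gives a complete answer. Recall that $S$ \emph{tiles} $\Z_n$ if the sets $i+S$, $i\in R$, partition $\Z_n$ for some $R$.

\begin{proposition}\label{prop:tile}
If $\B_S$ has an integer decoding vector, then $|S|$ divides $n$. Moreover, $\B_S$ tolerates $|S|-1$ stragglers with binary decoding vectors if and only if $S$ tiles $\Z_n$.
\end{proposition}

\begin{proof}
Summing the coordinates of $\mathbf a\B_S=\one_{1\times n}$ gives $\sigma(\mathbf a)|S|=n$. A binary decoding vector $\one_R$ is the same thing as a tiling. Given a tiling, the $|S|$ sets $R+t$, $t\in S$, are disjoint and their indicators are decoding vectors. Any $|S|-1$ stragglers miss one of these sets.
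\end{proof}

\noindent The following bound holds for all decoders and all loads. It counts prime power cyclotomic divisors, as Coven and Meyerowitz do for tiles \cite{CM}.

\begin{theorem}\label{thm:lower}
If $\B_S$ tolerates $s$ stragglers and $Q$ is a prime power dividing $n/\gcd(n,|S|)$, then $s+1\le n/Q$.
\end{theorem}

\begin{proof}
Identify functions on $\Z_n$ with elements of $\R[x]/(x^n-1)$, and let $S(x)=\sum_{j\in S}x^j$. Then $\mathcal C_S$ consists of the polynomials that vanish at every $n$-th root of unity at which $S(x)$ vanishes. Let $Q>1$ be a power of the prime $r$, and let $r^a$ and $r^b$ be the largest powers of $r$ dividing $n$ and $|S|$. Thus $Q\le r^{a-b}$.
\begin{enumerate}
\item \emph{Few divisors.} Let $E$ be the set of $j\in\{1,\ldots,a\}$ for which the cyclotomic polynomial $\Phi_{r^j}$ divides $S(x)$. Their product divides $S(x)$ in $\Z[x]$, and $\Phi_{r^j}(1)=r$. Hence $|E|\le b$.
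\item \emph{A light codeword.} The polynomial
\[
f(x)=\frac{x^n-1}{x^{r^a}-1}\prod_{j\in E}\Phi_{r^j}(x)
\]
vanishes at the $n$-th roots of unity whose order does not divide $r^a$, and at those of order $r^j$ with $j\in E$. Since $S(1)\ne0$, it lies in $\mathcal C_S$. We have $f(1)\ne0$, and each $\Phi_{r^j}$ has $r$ terms, so $\wt(f)\le nr^{b-a}\le n/Q$. Apply Lemma~\ref{lem:weight}.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:lower}
Let $S\subseteq\Z_n$ be optimal, with $|S|=s+1$.
\begin{enumerate}
\item If $n$ is a prime power or $n\le5(s+1)$, then $(s+1)\mid n$.
\item If $\gcd(n,s+1)\le6$, then $n\ge(1-o(1))\,s\ln s$ as $s\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $n/(s+1)=N/D$ in lowest terms. By Theorem~\ref{thm:lower}, every prime power dividing $N$ is at most $N/D$.
\begin{enumerate}
\item If $N$ is $1$ or a prime power, then $D=1$. If $N/D<5$, then $N\mid12$, which leaves $N=6$ with $D\le2$ and $N=12$ with $D\le3$. Coprimality gives $D=1$ in both cases. The case $N/D=5$ is immediate.
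\item We have $(s+1)/6\le N\le\lcm(1,\ldots,\lfloor N/D\rfloor)=e^{(1+o(1))N/D}$ by the prime number theorem.\qedhere
\end{enumerate}
\end{proof}

\begin{example}[$n=11$, $s=2$]
For these parameters \cite{BCGC} displays a nearly circulant matrix. By Theorem~\ref{thm:lower} with $Q=11$, no binary circulant matrix of row weight less than $11$ tolerates even one straggler.
\end{example}

\section{Binary Circulant Codes Without Divisibility}\label{Sec_Constr}

We now show that the obstructions above do not extend to all parameters.

\begin{theorem}\label{thm:main}
For every sufficiently large $s$, there are an integer $n\le(s+1)^{11}$ with $\gcd(n,s+1)\mid6$ and a set $S\subseteq\Z_n$ of size $s+1$ such that $\B_S$ tolerates $s$ stragglers.
\end{theorem}

\noindent Throughout this section $w:=s+1$. We prescribe five reductions of $\one_S$, each of which constrains all codewords by \eqref{eq:reduce}. Four of them lie in \emph{cross spaces}. Together they force a codeword of sum $w$ and weight less than $w$ to have the nonzero values $2,1,\ldots,1$. The fifth lies in a \emph{guard space}, which excludes this last pattern.

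\subsection{Sparse combinations of lines}

A \emph{line} in a box $\Z_{m_1}\times\cdots\times\Z_{m_k}$ is a set obtained by fixing all coordinates but one. We identify a line with its indicator. Lines play the role of the fibers in the theory of vanishing sums of roots of unity \cite{LamLeung,KLMS}, but their sizes need not be prime.

\begin{lemma}\label{lem:lines}
Let $m_1,\ldots,m_k\ge m$. A function $F$ in the span of the lines is a linear combination of at most $(2^k-1)\wt(F)/m$ lines.
\end{lemma}

\begin{proof}
For $k=1$ the function is constant. For $k\ge2$, let $F_z$ be the slice with last coordinate $z$, and let $F_{z_0}$ be a slice of least weight. The function $G(x,z):=F_{z_0}(x)$ is a combination of at most $\wt(F)/m$ lines, and $\wt(G)\le\wt(F)$. Each slice $F_z-F_{z_0}$ of $F-G$ is in the span of the lines in the first $k-1$ directions, and these slices have total weight at most $2\wt(F)$. By induction, $F$ needs at most $\big(1+2(2^{k-1}-1)\big)\wt(F)/m$ lines.
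\end{proof}

\subsection{Equal divisions}

A classical puzzle shows, by connectivity of a bipartite graph, that a cake needs $t_1+t_2-1$ pieces if it is to be shared equally among either $t_1$ or $t_2$ guests, for coprime $t_1,t_2$ \cite{Pie}. We use the same graph to show that a third number of guests costs polynomially many further pieces. We must allow negative pieces and slightly imperfect divisions.

\begin{definition}[Division]
A \emph{$t$-division} of a finite list of real numbers with sum $1$ is a partition of the list into nonempty groups such that, for some $h\ge0$, exactly $t-2h$ groups have sum $1/t$, exactly $h$ have sum $2/t$, and the remaining $4h$ have sum $0$. We call $h$ the \emph{defect}.
\end{definition}

\begin{lemma}[Three divisions]\label{lem:cake}
Let $3\le t_1\le t_2\le t_3$, with $\gcd(t_i,t_j)\le2$ for $i\ne j$. Suppose that a list of $N$ real numbers with sum $1$ has a $t_i$-division for $i=1,2,3$, and put $e:=N+2-t_1-t_2$. Then $t_3\le15(24e+1)^3$.
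\end{lemma}

\begin{proof}
For $i<j$, let $G_{ij}$ be the bipartite multigraph whose left and right vertices are the groups of the $i$-th and $j$-th divisions. Each entry of the list is an edge joining the two groups that contain it, and is the \emph{value} of that edge. Put $\Lambda_{ij}:=\frac1{t_i}\Z+\frac1{t_j}\Z=\frac{1}{\lcm(t_i,t_j)}\Z$. We have
\begin{equation}\label{eq:lattice}
\tfrac1{t_i}\Z\cap\tfrac1{t_j}\Z\subseteq\tfrac12\Z,
\qquad
\Lambda_{12}\cap\Lambda_{13}\cap\Lambda_{23}\subseteq\tfrac12\Z,
\end{equation}
the second because the gcd of the three pairwise lcms equals the lcm of the three pairwise gcds.
\begin{enumerate}
\item \emph{The defects are small.} Let $h_i$ be the defects. The total value of a component of $G_{ij}$ is nonnegative, and it lies in $\frac12\Z$ by \eqref{eq:lattice}. So at most two components have positive total. Every other component has at least two vertices, all of them groups of sum $0$. Thus $G_{ij}$ has at most $2+2h_i+2h_j$ components on $t_i+t_j+3h_i+3h_j$ vertices. It follows that $N\ge t_i+t_j+h_i+h_j-2$, and so $h_i+h_j\le e$.

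\item \emph{Removing the defects.} In each division, merge the groups of sum $0$ into other groups. In each group of sum $2/t_i$ of the $i$-th division, replace one entry $x$ by the two entries $x-1/t_i$ and $1/t_i$, and make the latter a group by itself. In the other two divisions both entries stay in the group of $x$. We obtain a list of at most $N+3e$ entries with three divisions of defect $0$, and we work with it from now on. Each $G_{ij}$ has at most two components, so its cycle rank is at most $E:=4e$.

\item \emph{Few cosets.} Let $U$ be a vertex set of $G_{ij}$ with $n_L$ left and $n_R$ right vertices. Add the values of the edges leaving $U$, with sign $+$ if the endpoint in $U$ is a left vertex and sign $-$ otherwise. The result is
\begin{equation}\label{eq:flow}
n_L/t_i-n_R/t_j\in\Lambda_{ij}.
\end{equation}
Define the \emph{core} of $G_{ij}$ by repeatedly deleting vertices of degree at most one. Deleted edges are bridges, so their values lie in $\Lambda_{ij}$.

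The edges of the core split into at most $3E$ paths, possibly closed, whose inner vertices have degree two in the core. Indeed, a component of the core with cycle rank $k$ either is a cycle, or has at most $3(k-1)$ edges after its vertices of degree two are suppressed.

Let $y_1,y_2,\ldots$ be the values along one such path. For $k<l$, let $U_{kl}$ consist of the inner vertices between the $k$-th and $l$-th edges, together with the deleted trees attached to them. Only these two edges leave $U_{kl}$, so \eqref{eq:flow} gives
\begin{equation}\label{eq:path}
y_k-(-1)^{l-k}y_l=\pm(n_L/t_i-n_R/t_j).
\end{equation}
Hence the odd positions of the path have values in one coset of $\Lambda_{ij}$, and so do the even positions. The whole list therefore meets at most $6E+1$ cosets of $\Lambda_{ij}$. This holds for all three pairs. By \eqref{eq:lattice}, the entries in a single coset of $\Lambda_{ij}$ meet at most $(6E+1)^2$ cosets of $\frac12\Z$.

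\item \emph{Short paths.} Suppose that $l-k$ is even and $y_k-y_l\in\frac12\Z$. Then \eqref{eq:path} shows that $2n_L/t_i\in\frac1{t_j}\Z$, so $2n_L/t_i\in\frac12\Z$. Since $n_L\ge1$, the set $U_{kl}$ contains at least $t_i/4$ left vertices. At most four such sets can be disjoint. Hence at most five positions of the same parity on a path have values in the same coset of $\frac12\Z$, and each path has at most $10(6E+1)^2$ edges.

\item \emph{Counting.} The three cores contain at most $90E(6E+1)^2\le15(6E+1)^3$ entries in total. By \eqref{eq:lattice}, every other entry lies in $\frac12\Z$. Each of the $t_3$ groups of sum $1/t_3$ contains an entry outside $\frac12\Z$, which proves the bound.\qedhere
\end{enumerate}
\end{proof}

\subsection{The cross spaces}

Set $\rho:=1$ if $w$ is even and $\rho:=2$ if $w$ is odd. Assume $w\ge500$, and let $u,V,\pi$ be positive integers with
\begin{equation}\label{eq:cross-par}
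u+\rho V=w,\qquad 2w/5\le u\le w/2,\qquad \pi\mid u,\qquad\pi\ge30 .
\end{equation}
Write $v:=\rho V$, and let $H$ be the subgroup of order $\pi$ of $\Z_u$. For a function $F$ on $\Z_\rho\times\Z_u\times\Z_V$, put $P(x,y):=\sum_zF(z,x,y)$. Put $D(x,y):=F(0,x,y)-F(1,x,y)$ if $\rho=2$, and $D:=0$ if $\rho=1$.

\begin{definition}[Cross space]
The space $\mathcal J(u,V,\pi)$ consists of the functions $F$ such that $P(x,y)=\alpha(x)+\beta(y)$ for some $\alpha,\beta$, and such that each $D(\cdot,y)$ is constant on the cosets of $H$.
\end{definition}

\noindent This linear space is translation-invariant. For any $\tau:\Z_u\to\Z_\rho$ that is constant on the cosets of $H$, consider the list of $w$ points
\begin{equation}\label{eq:cross-list}
(\tau(x),x,0)\quad(x\in\Z_u),\qquad\qquad(z,0,y)\quad(z\in\Z_\rho,\ y\in\Z_V),
\end{equation}
in which one point occurs twice. Its multiplicity function has $P=\one[y=0]+\rho\one[x=0]$ and, when $\rho=2$, $D=(-1)^{\tau(x)}\one[y=0]$. It therefore lies in the cross space. For odd $w$, the freedom in $\tau$ will let four cross spaces share one coordinate $\Z_2$.

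\begin{lemma}[Light words of a cross space]\label{lem:cross}
Let $F\in\mathcal J(u,V,\pi)$ satisfy $\sigma(F)=1$ and $\wt(F)\le w-1$. Then one of the following holds.
\begin{itemize}
\item[(a)] The list of nonzero values of $F$ has a $u$-division or a $v$-division.
\item[(b)] For some nonzero $a,b\in\R$, the function $F$ equals $a$ at $u-1$ points, $b$ at $v-1$ further points, $a+b$ at one further point, and $0$ elsewhere.
\end{itemize}
\end{lemma}

\begin{proof}
Since $u,V\ge w/4$ and $\wt(P)<w$, Lemma~\ref{lem:lines} lets us choose $\alpha,\beta$ with supports $X,Y$ satisfying $|X|+|Y|\le11$. The points with given $(x,y)$ form a \emph{cell}, and the points with given $y$ form a \emph{layer}. We use the following fact.
\begin{itemize}
\item[($*$)] If $y\notin Y$ and $D(\cdot,y)\not\equiv0$, then layer $y$ has at least $19$ cells on which $F$ takes two nonzero values of sum $0$.
\end{itemize}
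Indeed, $D(\cdot,y)$ is nonzero at $30$ or more points, and $P(\cdot,y)$ at $11$ or fewer.
\begin{enumerate}
\item \emph{The case $X=\emptyset$.} Grouping the nonzero values by $x$ gives $u$ groups of equal sum, so (a) holds.

\item \emph{The case $Y=\emptyset$.} Each layer has sum $\rho/v$. If $D(\cdot,y)\equiv0$, split layer $y$ according to $z$ into $\rho$ groups of sum $1/v$. Otherwise $\rho=2$. Take four cells from ($*$) as groups of sum $0$, and the rest of the layer as a group of sum $2/v$. This gives a $v$-division, so (a) holds.

\item \emph{The remaining case has two lines.} Let $X$ and $Y$ be nonempty. A layer $y\in Y$ has weight at least $u-|X|$. A layer $y\notin Y$ has weight $\rho|X|$ if $D(\cdot,y)\equiv0$, and weight at least $38\ge\rho|X|+3$ otherwise. Hence
\[
\wt(F)\ge|Y|(u-|X|)+\rho|X|(V-|Y|)\ge(|X|+|Y|)u-90 .
\]
As $3u-90\ge w$, we get $|X|=|Y|=1$. Write $P=a\one[y=y_0]+\rho b\one[x=x_0]$, with $a,b\ne0$.

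\item \emph{The values.} Outside the cell $(x_0,y_0)$, layer $y_0$ has weight at least $u-1$ and every other layer has weight at least $\rho$. These bounds add up to $w-1-\rho$, so their total excess is at most $2$. By the previous step, $D(\cdot,y)\equiv0$ for $y\ne y_0$. Thus the nonzero values in these layers are $v-\rho$ copies of $b$.

If $\rho=1$, this is (b). If $\rho=2$, the values in a cell $(x,y_0)$ with $x\ne x_0$ are $(a\pm D(x,y_0))/2$. A coset of $H$ on which $D(\cdot,y_0)\notin\{a,-a\}$ would give an excess of at least $\pi-1$. So $D(\cdot,y_0)\in\{a,-a\}$ everywhere. Each cell $(x,y_0)$ with $x\neq x_0$ then has the values $a$ and $0$. The cell $(x_0,y_0)$ has the values $(a+2b\pm a)/2$, that is, $a+b$ and $b$. This is again (b).\qedhere
\end{enumerate}
\end{proof}

\subsection{The guard space}

Cross spaces allow two of the $w$ points to coincide, as \eqref{eq:cross-list} shows. We need one more constraint, which admits $w$ points only if they are distinct. Let $p\ge3$ be odd, let $q:=p+2$, and let $c,A$ be positive integers such that
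\begin{equation}\label{eq:guard-par}
\begin{gathered}
w=pqc+2A,\qquad p\nmid w,\qquad q\nmid w,\qquad c>(pq+3)A,\qquad(c-A)^2>7w,\\
c-A,\ c,\ c+A\ \text{ are pairwise coprime.}
\end{gathered}
\end{equation}
Put $m_0:=pq(c-A)c(c+A)$. Each residue class modulo $pq$ in $\Z_{m_0}$ is a coset of a subgroup isomorphic to $\Z_{c-A}\times\Z_c\times\Z_{c+A}$. It is thus a box, whose lines are cosets of the subgroups of orders $c-A$, $c$ and $c+A$. We index these $pq$ boxes by $(x,y)\in\Z_p\times\Z_q$.

\begin{definition}[Guard space]
The space $\mathcal J_0$ consists of the functions on $\Z_{m_0}$ that lie in the span of the lines and whose reduction modulo $pq$ has the form $\alpha(x)+\beta(y)$.
\end{definition}

\noindent This space is also translation-invariant. Choose in each box $(x,y)$ one line of size $c+A\one[x=0]-A\one[y=0]$, and let $W_0$ be the union of these lines. Then $\one_{W_0}\in\mathcal J_0$ and $|W_0|=pqc+(q-p)A=w$.

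\begin{lemma}[No repeated points]\label{lem:guard}
If $F\in\mathcal J_0$ takes nonnegative integer values and $\sigma(F)=w$, then $F$ takes only the values $0$ and $1$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \emph{The function is a sum of lines.} By Lemma~\ref{lem:lines}, on each box $F$ is a combination of at most $7w/(c-A)<c-A$ distinct lines. Two distinct lines share at most one point, so each of these lines has a point lying on none of the others. Its coefficient is the value of $F$ at that point. Hence $F$ is a sum of lines, possibly with repetitions.

\item \emph{There are exactly $pq$ lines.} By \eqref{eq:guard-par},
\[
(pq-1)(c+A)<w<(pq+1)(c-A).
\]
So every expression of $w$ as a sum of numbers from $\{c-A,c,c+A\}$ has exactly $pq$ terms.

\item \emph{No box is empty.} Let $P:=F\bmod pq$, and suppose that $P(x_0,y_0)=0$. Then $P(x,y)=P(x,y_0)+P(x_0,y)$ for all $x,y$, so
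\[
w=q\gamma+p\gamma',\qquad\text{where }\gamma:=\sum_xP(x,y_0),\quad\gamma':=\sum_yP(x_0,y).
\]
Say $\gamma$ is a sum of $i$ line sizes and $\gamma'$ a sum of $j$ line sizes. By step 2, $qi+pj=pq$. Since $p$ and $q$ are coprime, $i=0$ or $j=0$. Then $p\mid w$ or $q\mid w$, contrary to \eqref{eq:guard-par}.
\end{enumerate}
Each of the $pq$ boxes therefore contains exactly one line, and the claim follows.
\end{proof}

\subsection{Choice of the parameters}

The five spaces must be placed on compatible moduli. Below, $o(1)$ refers to $w\to\infty$.

\begin{lemma}\label{lem:par}
For all sufficiently large $w$, there are $p,q,c,A$ satisfying \eqref{eq:guard-par} and odd integers $u_i,V_i,\pi_i$, $i=1,\ldots,4$, satisfying \eqref{eq:cross-par}, with the following properties, where $v_i:=\rho V_i$.
\begin{itemize}
\item[(i)] The numbers $\rho,m_0,u_1,V_1,\ldots,u_4,V_4$ are pairwise coprime. Their product $n$ satisfies $n\le w^{11}$ and $\gcd(n,w)\mid6$.
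\item[(ii)] The eight numbers $u_i,v_i$ differ pairwise by at least $5$, and lie within $T=w^{o(1)}$ of $w/2$.
\item[(iii)] The product $\Pi:=\pi_1\pi_2\pi_3\pi_4$ is at most $\min_iu_i$.
\end{itemize}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \emph{Legendre's sieve.} Let $M\le w^{12}$ have $\omega$ distinct prime factors, so $\omega=O(\log w/\log\log w)$. For each prime $r\mid M$, forbid $k_r\le\min(6,r-1)$ residues modulo $r$. Take $L$ consecutive terms of an arithmetic progression with difference coprime to $M$. By inclusion and exclusion, the number of allowed terms is at least
\[
L\prod_{r\mid M}(1-k_r/r)-\prod_{r\mid M}(1+k_r)\ge L\,7^{-\omega}-7^{\omega}.
\]
Fix $L=w^{o(1)}$ for which this is positive for all such $M$.

\item \emph{Choice of $p$.} Choose an odd $p\in[3,L+2]$ such that no odd prime $r\mid w$ divides $p(p+2)$, and such that $p(p+2)\not\equiv\pm2\pmod r$ for all primes $r\ge5$ dividing $w$. This forbids at most six residues per prime and always allows $p\equiv-1$. Note that $pq=(p+1)^2-1\equiv-1\pmod4$. If $3\mid w$, then $p\equiv2\pmod3$, and so $pq\equiv-1\pmod9$.

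\item \emph{Choice of $c$ and $A$.} Choose $c\equiv w+2\pmod4$, coprime to the odd part of $w$, with $w/(pq)-4L\le c<w/(pq)$. Then $A:=(w-pqc)/2$ is a positive integer. Since $A\le w^{o(1)}$ and $c=w^{1-o(1)}$, the inequalities in \eqref{eq:guard-par} hold. Moreover,
\begin{equation}\label{eq:cA}
2(c+A)=(2-pq)c+w,\qquad 2(c-A)=(2+pq)c-w .
\end{equation}
The first identity modulo $4$ shows that $c+A$ is odd. So $\gcd(c,A)$ is an odd divisor of both $c$ and $w$, and equals $1$. It follows that $c-A$, $c$, $c+A$ are pairwise coprime.

By \eqref{eq:cA} and step 2, no prime $r\ge5$ divides both $w$ and $m_0$. If $9\mid w$, then $2(c+A)\equiv3c$ and $2(c-A)\equiv c\pmod9$, so $9\nmid m_0$. If $4\mid w$, then $c\equiv2\pmod4$, so $4\nmid m_0$. Hence $\gcd(m_0,w)\mid6$. Also $m_0\le w^3$, and $m_0$ is odd when $w$ is odd.

\item \emph{Choice of the crosses.} Put $v_0:=w/2$. For $i=1,\ldots,4$ in turn, let $M_i:=2wm_0\prod_{j<i}u_jV_j\le w^{12}$, and choose $\pi_i\in[30,L+29]$ coprime to $M_i$. Then sieve the progression $\{V:\rho V\equiv w\pmod{\pi_i}\}$, forbidding $V\equiv0$ and $\rho V\equiv w$ modulo each prime factor of $M_i$. This forbids at most two residues per prime, and only the residue $0$ modulo $2$. We find $V_i$ such that $V_i$ and $u_i:=w-\rho V_i$ are coprime to $M_i$, and
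\[
v_{i-1}+5\le v_i\le v_{i-1}+5+2\pi_iL .
\]
This gives \eqref{eq:cross-par}, (ii) and (iii) for large $w$. Since $\gcd(u_i,V_i)=\gcd(w,V_i)=1$, the numbers in (i) are pairwise coprime. Finally, $\gcd(n,w)=\gcd(m_0,w)$ and $n\le2w^3(w^2/4)^4\le w^{11}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The encoding scheme and exact recovery}

Take the parameters of Lemma~\ref{lem:par}. For $i=1,\ldots,4$, put $m_i:=\rho u_iV_i$, identify $\Z_{m_i}$ with $\Z_\rho\times\Z_{u_i}\times\Z_{V_i}$, and let $\mathcal J_i:=\mathcal J(u_i,V_i,\pi_i)$. Let $W_i$ be a list of the form \eqref{eq:cross-list}. When $\rho=2$, choose its function $\tau_i$ so that
\[
\sum_{x\in\Z_{u_i}}(-1)^{\tau_i(x)}=\Pi .
\]
This is possible because $\Pi/\pi_i$ and the number $u_i/\pi_i$ of cosets are both odd, and $\Pi\le u_i$. Each of the four lists then has exactly $(w+\Pi)/2$ entries with $z=0$. For either value of $\rho$, we can thus order the lists so that their $k$-th entries have the same coordinate $z$, for every $k$. Order $W_0$ arbitrarily.

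By the Chinese remainder theorem, for each $k=1,\ldots,w$ there is a unique $\xi_k\in\Z_n$ whose residue modulo $m_i$ is the $k$-th entry of $W_i$, for $i=0,\ldots,4$. Define
\[
S:=\{\xi_1,\ldots,\xi_w\}.
\]
The entries of $W_0$ are distinct, so $|S|=w$. Worker $j$ sends $\sum_{\xi\in S}\mathbf g_{j+\xi}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions on $n$ hold by Lemma~\ref{lem:par}(i). Suppose that $\B_S$ does not tolerate $s$ stragglers. By Lemma~\ref{lem:weight}, there is $f\in\mathcal C_S$ with $\sigma(f)=1$ and $N:=\wt(f)\le w-1$. Call its $N$ nonzero values the \emph{pieces}. By \eqref{eq:reduce}, $F_i:=f\bmod m_i$ lies in $\mathcal J_i$ for $i=0,\ldots,4$. Each value of $F_i$ is the sum of the pieces lying over that point. Lemma~\ref{lem:cross} applies to $F_1,\ldots,F_4$.
\begin{enumerate}
\item \emph{At most two indices satisfy (a).} A division of the nonzero values of $F_i$ gives a division of the pieces: replace each value by the pieces over it, and add the remaining pieces, whose sum is $0$, to any one group. If three indices satisfied (a), the pieces would have divisions for three numbers $t_1,t_2,t_3\ge w/2-T$ with pairwise gcds at most $2$. Here $e=N+2-t_1-t_2\le2T+1$, so Lemma~\ref{lem:cake} would give
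\[
w/2-T\le15(48T+25)^3 .
\]
This is false for large $w$, since $T=w^{o(1)}$.

\item \emph{The pieces are $2/w,1/w,\ldots,1/w$.} By step 1, two indices $i\ne j$ satisfy (b), with values $a_i,b_i$ and $a_j,b_j$. For $\lambda\in\R$, put
\[
\mu_i(\lambda):=(u_i-1)\one[a_i=\lambda]+(v_i-1)\one[b_i=\lambda].
\]
Each of the first $w-2$ points listed in (b) has at least one piece over it. As $N\le w-1$, we can select $w-3$ of them that have exactly one piece each, and at most two pieces lie elsewhere. So the number of pieces equal to $\lambda$ is between $\mu_i(\lambda)-1$ and $\mu_i(\lambda)+2$. The same holds for $j$, and hence $|\mu_i(\lambda)-\mu_j(\lambda)|\le3$.

If $a_i\ne b_i$, then $\mu_i(a_i)=u_i-1$, whereas $\mu_j(a_i)\in\{0,u_j-1,v_j-1,w-2\}$. This contradicts Lemma~\ref{lem:par}(ii). So $a_i=b_i$, and $\sigma(F_i)=1$ gives $a_i=1/w$. Now $F_i$ has $w-1$ nonzero values, and each must be a single piece. The pieces are therefore $2/w$ once and $1/w$ repeated $w-2$ times.

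\item \emph{This pattern is impossible.} The function $wF_0\in\mathcal J_0$ takes nonnegative integer values, has sum $w$, and has a value at least $2$. This contradicts Lemma~\ref{lem:guard}.\qedhere
\end{enumerate}
\end{proof}

\noindent Each example generates a family with a constant fraction of stragglers. In particular, the hypothesis on the gcd cannot be removed from Corollary~\ref{cor:lower}(2).

\begin{corollary}\label{cor:scale}
If $\Z_n$ has an optimal set of size $w$, then $\Z_{ktn}$ has an optimal set of size $kw$ for all integers $k,t\ge1$. Consequently, there is a non-integer rational $R$ such that optimal binary circulant matrices with $n=R(s+1)$ exist for infinitely many $s$.
\end{corollary}

\begin{proof}
Let $S\subseteq\Z_n$ be optimal, and let $S'$ be its preimage in $\Z_{kn}$. The words of $\mathcal C_{S'}$ are the periodic extensions of the words of $\mathcal C_S$, so $S'$ is optimal by Lemma~\ref{lem:weight}. Let $S''\subseteq\Z_{ktn}$ contain one representative of each element of $S'$. Reduction modulo $kn$ maps $\mathcal C_{S''}$ into $\mathcal C_{S'}$, preserves sums and does not increase weights. So $S''$ is optimal too. For the last claim, fix one set from Theorem~\ref{thm:main}, take $t=1$ and let $k$ vary.
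\end{proof}

\begin{remark}[Spectral sets]\label{rem:spectral}
Lemma~\ref{lem:weight} holds in every finite abelian group, with the same proof. Suppose that $S$ is \emph{spectral}, that is, some $|S|$ characters $\chi_1,\ldots,\chi_{|S|}$ are pairwise orthogonal on $S$. For $f\in\mathcal C_S$, the matrix $\big(\sum_xf(x)\chi_i(x)\overline{\chi_j(x)}\big)_{i,j}$ equals $\sigma(f)I_{|S|}$. It is also a sum of $\wt(f)$ matrices of rank one, so $S$ is optimal. Optimality is thus a property shared by tiles and spectral sets. Theorem~\ref{thm:main} shows that this property alone does not force $|S|$ to divide $n$, even in cyclic groups and for sets of prime size.
\end{remark}

\section{Conclusion}\label{Sec_Concl}

The condition $(s+1)\mid n$, under which BCGC is circulant, is necessary for a binary circulant code of optimal load if the master only sums, if $n$ is a prime power, or if $n\le5(s+1)$. It is not necessary in general. For large $s$, the least $n$ with $\gcd(n,s+1)\mid6$ that admits such a code lies between $(1-o(1))\,s\ln s$ and $(s+1)^{11}$, and closing this gap remains open.

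The construction settles an existence question and is not proposed for clusters of practical size: it selects $n$ itself, and the threshold on $s$ is large. We also prove no bound on the norms of its decoding vectors, which govern the effect of compression \cite{BCGC}. Natural next questions are the smallest $s$ for which divisibility can fail, and whether it can fail with nonnegative decoding vectors for every straggler set.

\end{document}
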